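# Hessian-Dependent Sample Complexity in Zeroth-Order Stochastic Optimization: A Short Proof via Nested Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Lee and Yu recently determined the optimal simple regret for noisy zeroth-order optimization of strongly convex functions with Lipschitz Hessian, in terms of the Hessian at the minimizer. We give a short, self-contained proof of both directions of their theorem. For the converse, we add to a quadratic a few convex functions that are linear near the origin and whose third derivatives are supported on disjoint ellipsoidal shells. One such family covers every spectrum, without a fixed-point argument, a divisibility condition or an induction. For achievability, projected gradient descent followed by one Newton step suffices. Both arguments group eigenvalues by rank, which makes the rate a continuous function of the Hessian. The algorithm requires only bounded noise variance, and it uses neither the strong convexity parameter nor a bound on the distance to the minimizer.

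## 1 Introduction

In stochastic zeroth-order optimization, a learner must nearly minimize a function on $\mathbb R^d$ after seeing $T$ noisy values. For $M$-strongly convex functions whose Hessian is $\rho$-Lipschitz in Frobenius norm, the minimax simple regret has order $\rho^{2/3}dM^{-1}T^{-2/3}$ [Yu et al., 2024]. This rate reflects only the worst permitted curvature. Hong et al. [2026] found the optimal rate for each value $H$ of the Hessian at the minimizer, and showed that one algorithm attains it for all $H$.

Their proof is the only earlier one that we know of. Much of its length comes from two sources. Their hard instances are not quadratic near the minimizer, and their perturbations at different scales overlap. In addition, their rate counts eigenvalues in dyadic intervals, and these counts can jump when $H$ is replaced by an estimate. We remove both difficulties, as summarized in Table 1.

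Table 1: Steps of the earlier proof and what replaces them. Numbers in the middle column refer to that paper.

| Step | Hong et al. [2026] | This paper |
|---|---|---|
| Smoothness of hard instances | Weighted sums over overlapping perturbations (App. F.1) | At most one term contributes at each point |
| Hessian condition and regret | Fixed-point theorem and Taylor remainders (Apps. F.2, F.3) | Instances are exactly quadratic near the minimizer |
| Information per query | Induction over groups (App. F.4) | One comparison of diagonal matrices |
| General spectra | Reduction to divisible multiplicities, with the lowest group treated separately (App. F.5) | No reduction |
| Bootstrapping | Modified Newton method imported from Yu et al. [2024] | Projected gradient descent, analyzed here |
| Passing from $\hat H$ to $H$ | Counting eigenvalues that change groups (App. D) | Continuity |

**Summary of technical contributions.** **(i)** We express the rate through the eigenvalues of ranks $1,2,4,\dots$. The optimal sampling radii of the corresponding blocks then grow geometrically for every spectrum. **(ii)** This growth lets us place the perturbations of the lower bound on nested, separated ellipsoids, which is the main simplification. The perturbations are convex, so eigenvalues equal to $M$ need no special treatment. **(iii)** We give a bootstrapping stage whose analysis is deterministic on one event of high probability. Together, these prove the following result.

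> **Informal Theorem (Main Result; Hong et al., 2026).** Let $d_k$ count the eigenvalues of $H$ in $[M2^k,M2^{k+1})$. As $T\to\infty$, the optimal simple regret is within universal constant factors of
> $$\rho^{2/3}T^{-2/3}\Big[\sum_{k\ge0}\Big(\frac{d_k}{M2^k}\Big)^{3/5}\Big]^{5/3}.$$
> Spectrally grouped sampling attains this rate without being given $H$.

**Related works.** **(i) Minimax rates.** The scheme of bootstrapping and then taking a Newton step comes from Yu et al. [2024], as does the control of spherical bias through the Laplacian. For smoothness in operator norm, Zhang et al. [2026] prove a lower bound by placing a linear perturbation inside one radial cutoff and summing its signal over coordinates. Each of our blocks uses the same mechanism. Soft maxima of an informative convex function and a quadratic appear in the lower bounds of Rajaraman and Han [2026].

**(ii) Instance-dependent rates.** Yu et al. [2023] obtained Hessian-dependent rates for quadratics. From Hong et al. [2026] we take spectral grouping, the allocation exponent $3/5$, cutoffs that give decaying weight to stiffer directions, and the plan of bounding a weighted sum of squared signals at every point.

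**(iii) Sampling geometries.** Differences along random orthonormal frames were studied by Kozak et al. [2021] and Feng and Wang [2022]. Our single-block estimate (6) is, up to constants, a case of Proposition 1 of Loginov et al. [2026]. We prove it directly from the spherical Poincaré inequality, a tool used in this area by Akhavan et al. [2024]. Our bootstrapping stage combines the method of Kiefer and Wolfowitz [1952] with medians of means [Nemirovsky and Yudin, 1983]. Yu et al. [2024] had already suggested robust means for heavy-tailed noise.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The standard basis is $e_1,\dots,e_d$. Constants in $O(\cdot)$, and the threshold in "large $T$", may depend on $d,\rho,M,R,H$, but not on the objective or the noise law. The symbol $\tilde O$ also hides powers of $\log T$. Universal constants depend on nothing.

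## 2 Problem Formulation

At times $t=1,\dots,T$, an adaptive and possibly randomized algorithm picks $x_t\in\mathbb R^d$ and receives $y_t=f(x_t)+w_t$. Given $x_t$ and all earlier queries and responses, $w_t$ has mean zero and variance at most one. The objective is twice differentiable and satisfies three conditions.

**Assumption 2.1** (Lipschitz Hessian). $\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le\rho\|x-x'\|$ for all $x,x'$.

**Assumption 2.2** (Strong convexity). $\nabla^2f(x)\succeq MI$ for all $x$.

**Assumption 2.3** (Bounded distance to optimum). The minimizer satisfies $\|x^\star\|\le R$.

Here $\rho,M,R>0$. For $H\succeq MI$, let $\mathcal F_H$ consist of those objectives with $\nabla^2f(x^\star)=H$, and put
$$\mathcal R(T;H)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_H}\mathbb E[f(x_T)-f(x^\star)].$$

## 3 Main Results

For a positive definite $H$ with eigenvalues $\lambda_1\le\dots\le\lambda_d$, let $J=\lfloor\log_2d\rfloor$ and define
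$$S(H)=\sum_{j=0}^J\Big(\frac{2^j}{\lambda_{2^j}}\Big)^{3/5},\qquad p_j=\frac1{S(H)}\Big(\frac{2^j}{\lambda_{2^j}}\Big)^{3/5}.$$
The weights $p_j$ sum to one and satisfy
$$\frac{2^j}{\lambda_{2^j}}\,p_j^{-2/3}=S(H)^{5/3}p_j. \tag{1}$$

Hong et al. state their rates through $D_\mu(H)=\sum_{k\ge0}(d_k/(\mu2^k))^{3/5}$, where $d_k$ counts the eigenvalues in $[\mu2^k,\mu2^{k+1})$ and $\mu$ is $M$ or $\lambda_1$. Exchanging the order of a double sum (Appendix A) gives
$$\tfrac15D_\mu(H)\le S(H)\le9D_\mu(H)\qquad(0<\mu\le\lambda_1). \tag{2}$$
Thus each theorem below implies the theorem with the same number in their paper.

**Theorem 3.1** (Achievability). *There is an algorithm with inputs $T,d,\rho$ only such that, for all $M,R>0$ and $H\succeq MI$,*
$$\sup_{f\in\mathcal F_H}\mathbb E[f(x_T)-f(x^\star)]\le42\,\rho^{2/3}S(H)^{5/3}T^{-2/3}+\tilde O(T^{-3/4}).$$

The leading term is the cost of estimating one gradient.

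**Theorem 3.2** ($\hat H^{-1}$-Risk). *Given a point $z$, a positive definite $\hat H$ and $n\ge4d$, there is an estimator $\hat g$ using at most $n$ queries such that, for every $f$ satisfying Assumption 2.1,*
$$\mathbb E\|\hat g-\nabla f(z)\|_{\hat H^{-1}}^2\le13\,\rho^{2/3}S(\hat H)^{5/3}n^{-2/3}.$$

The converse holds even for algorithms that know $\rho,M,R$ and $H$.

**Theorem 3.3** (Optimality). *Suppose the noise is i.i.d. standard Gaussian. There is a universal $c>0$ such that, for every $H\succeq MI$ and all large $T$,*
$$\mathcal R(T;H)\ge c\,\rho^{2/3}S(H)^{5/3}T^{-2/3}.$$

Our estimator is a variant of the Spectrally Grouped Estimator (SGE) of Hong et al. Appendix B shows that the proof of Theorem 3.1 also covers SGE itself, with a different universal constant.

## 4 Proof of Main Results

### 4.1 Algorithm Overview

Set $h=T^{-1/8}$ and $L=\lceil\log T\rceil$. A *robust evaluation* $\hat f(x)$ is the median of five averages, each of $\lfloor T/L^5\rfloor$ fresh queries at $x$. Let $\Pi$ be the Euclidean projection onto the ball of radius $L$ about the origin.

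> **Algorithm 1** (input $T,d,\rho$)
>
> 1. *Bootstrapping.* Starting from $z=0$, repeat $L^4$ times:
> $$z\leftarrow\Pi\Big(z-\frac1{L^2}\sum_{i=1}^d\frac{\hat f(z+he_i)-\hat f(z-he_i)}{2h}\,e_i\Big).$$
> 2. *Hessian estimation.* For $i\le k$, set
> $$\hat H_{ik}=\hat H_{ki}=\frac1{4h^2}\sum_{a,b\in\{\pm1\}}ab\,\hat f(z+ahe_i+bhe_k).$$
> If $\hat H$ is not positive definite, return $x_T=z$.
> 3. *Newton step.* Obtain $\hat g$ from Theorem 3.2 with $n=\lfloor T/2\rfloor$, and let $z^+=z-\hat H^{-1}\hat g$. Return $x_T=z^+$ if $\|z^+-z\|\le h$, and $x_T=z$ otherwise.

Steps 1 and 2 make at most $2dL^4+4d^2$ robust evaluations, which cost $o(T)$ queries. The algorithm is therefore well defined and within budget once $T$ exceeds a threshold depending only on $d$. Below that threshold, it returns $0$.

**Proposition 4.1.** *Let $f\in\mathcal F_H$, and let $\mathcal E$ be the event that every robust evaluation has error at most $h^3$. Then $\mathbb P(\mathcal E^c)=\tilde O(T^{-3/4})$. For large $T$, on $\mathcal E$ the outputs of Steps 1 and 2 satisfy*
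$$\|z-x^\star\|=O(h^2),\qquad\|\hat H-H\|=O(h).$$

*Proof.* By Chebyshev's inequality, each average has error above $h^3$ with probability at most $\delta=(\lfloor T/L^5\rfloor h^6)^{-1}=\tilde O(T^{-1/4})$, conditionally on the past. A median fails only if three of its five averages do, which has probability at most $10\delta^3$. A union bound gives the first claim.

Now work on $\mathcal E$. Both difference formulas are exact for quadratics, and each value they use is within $O(h^3)$ of the quadratic Taylor polynomial at the current $z$. Hence they estimate $\nabla f(z)$ within $O(h^2)$ and $\nabla^2f(z)$ within $O(h)$.

Write $\nabla f(z)=B(z-x^\star)$, where $B$ is the average Hessian on the segment from $x^\star$ to $z$. For large $T$ we have $R\le L$ and $\|B\|\le\|H\|+2\rho L\le L^2$. Since $B\succeq MI$, it follows that $\|I-B/L^2\|\le1-M/L^2$. The map $\Pi$ is nonexpansive and fixes $x^\star$, so each update satisfies
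$$\|z_{\rm new}-x^\star\|\le(1-M/L^2)\|z-x^\star\|+O(h^2/L^2).$$
After $L^4$ updates, $\|z-x^\star\|\le Re^{-ML^2}+O(h^2)=O(h^2)$. Finally, $\|\nabla^2f(z)-H\|\le\rho\|z-x^\star\|$ gives the bound on $\hat H$. $\square$

### 4.2 Proof of Theorem 3.2

In this subsection, $\lambda_i$ and $p_j$ refer to $\hat H$.

> **Algorithm 2** (input $z,\hat H,n,\rho$). Fix an orthonormal eigenbasis of $\hat H$, ordered by increasing eigenvalue. For $j=0,\dots,J$:
>
> 1. Let $V_j$ be the span of the eigenvectors with ranks in $[2^j,2^{j+1})$. Set
> $$m_j=\dim V_j,\qquad k_j=\Big\lceil\frac{np_j}{4m_j}\Big\rceil,\qquad r_j=\Big(\frac{m_j^2}{\rho^2k_j}\Big)^{1/6}.$$
> 2. Draw a uniformly random orthonormal basis $(u_i)$ of $V_j$, and let $\bar y_i^\pm$ be the average of $k_j$ queries at $z\pm r_ju_i$.
> 3. Set $\hat g_j=\sum_i(\bar y_i^+-\bar y_i^-)\,u_i/(2r_j)$.
>
> Return $\hat g=\sum_j\hat g_j$.

This uses $\sum_j2m_jk_j\le n/2+2d\le n$ queries. The next lemma bounds the error of a noiseless central difference in a random direction.

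**Lemma 4.2.** *Let $\phi:\mathbb R^m\to\mathbb R$ be odd, satisfy Assumption 2.1, and have $\nabla\phi(0)=0$. If $u$ is uniform on the unit sphere and $r>0$, then $\mathbb E\,\phi(ru)^2\le\frac92\rho^2r^6/m^2$.*

*Proof.* Let $\bar u$ be uniform in the unit ball. For any $\psi$ satisfying Assumption 2.1, the divergence theorem gives
$$\mathbb E\,\psi(x+ru)-\psi(x)=\int_0^r\frac tm\,\mathbb E\,\Delta\psi(x+t\bar u)\,dt.$$
The Laplacian $\Delta\psi=\operatorname{tr}\nabla^2\psi$ is $\sqrt m\rho$-Lipschitz, so the right side is $\rho r^2/(2\sqrt m)$-Lipschitz in $x$. Differentiating the left side at $0$ yields
$$\|\mathbb E\nabla\psi(ru)-\nabla\psi(0)\|\le\frac{\rho r^2}{2\sqrt m}. \tag{3}$$

Since $\phi$ is odd, we have $\mathbb E\,\phi(ru)=0$ and $\nabla^2\phi(0)=0$. In particular, $\|\nabla^2\phi(ru)\|_{\rm F}\le\rho r$. If $m=1$, the Taylor bound $|\phi(\pm r)|\le\rho r^3/6$ proves the lemma. If $m\ge2$, the Poincaré inequality on the sphere (see Bakry et al. [2014]) states that
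$$\operatorname{Var}g(ru)\le\frac{r^2}{m-1}\,\mathbb E\|\nabla g(ru)\|^2\qquad\text{for }g\in C^1(\mathbb R^m). \tag{4}$$
Apply (4) to $\phi$ and then to each partial derivative of $\phi$. With (3) and $m-1\ge m/2$, this gives
$$\mathbb E\,\phi(ru)^2\le\frac{2r^2}m\,\mathbb E\|\nabla\phi(ru)\|^2\le\frac{2r^2}m\Big(\frac{\rho^2r^4}{4m}+\frac{2r^2}m\,\rho^2r^2\Big)=\frac{9\rho^2r^6}{2m^2}. \tag{5}$$
$\square$

Fix a block $j$, drop the subscripts on $m,k,r$, and let $g_j$ be the projection of $\nabla f(z)$ onto $V_j$. On $V_j$, the function
$$\phi(x)=\tfrac12\big(f(z+x)-f(z-x)\big)-g_j^\top x$$
satisfies the hypotheses of Lemma 4.2. The component of $\hat g_j-g_j$ along $u_i$ is $\phi(ru_i)/r$ plus a noise term of second moment at most $1/(2kr^2)$. The cross term has mean zero, because each query along $u_i$ determines $u_i$ before its noise is drawn. Therefore
$$\mathbb E\|\hat g_j-g_j\|^2\le m\Big(\frac{9\rho^2r^4}{2m^2}+\frac1{2kr^2}\Big)=5m\rho^{2/3}(mk)^{-2/3}. \tag{6}$$

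We have $m\le2^j$ and $mk\ge np_j/4$, and the eigenvalues of $\hat H$ on $V_j$ are at least $\lambda_{2^j}$. Summing over blocks and using (1), we obtain
$$\mathbb E\|\hat g-\nabla f(z)\|^2_{\hat H^{-1}}\le5\Big(\frac{4\rho}n\Big)^{2/3}\sum_j\frac{2^j}{\lambda_{2^j}}\,p_j^{-2/3}\le13\,\rho^{2/3}S(\hat H)^{5/3}n^{-2/3}.\qquad\square$$

### 4.3 Proof of Theorem 3.1

Taylor's theorem gives
$$f(x)-f(x^\star)\le\tfrac12\|x-x^\star\|_H^2+\tfrac\rho6\|x-x^\star\|^3. \tag{7}$$
We always have $\|x_T\|\le L+1$, so the event $\mathcal E^c$ contributes $\tilde O(T^{-3/4})$ to the expected regret.

Now take $T$ large and work on $\mathcal E$. By Proposition 4.1, $\hat H$ is positive definite and $\|x_T-x^\star\|=O(h)$. Moreover,
$$f(x_T)-f(x^\star)\le\|x_T-x^\star\|_{\hat H}^2\le\|z^+-x^\star\|_{\hat H}^2.$$
The first inequality follows from (7) and $\hat H=H+O(h)$. The second is an equality if the Newton step is accepted. If it is rejected, the inequality holds because $\|z^+-x^\star\|\ge h/2$ while $\|x_T-x^\star\|=O(h^2)$.

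Next,
$$\nabla f(z)=H(z-x^\star)+O(h^4)=\hat H(z-x^\star)+O(h^3).$$
Thus $z^+-x^\star=-\hat H^{-1}(\hat g-\nabla f(z))+O(h^3)$, and
$$f(x_T)-f(x^\star)\le2\|\hat g-\nabla f(z)\|^2_{\hat H^{-1}}+O(T^{-3/4}). \tag{8}$$

Condition on Steps 1 and 2, which determine $\mathcal E$, $z$ and $\hat H$, and apply Theorem 3.2. Ordered eigenvalues are continuous, so $S(\hat H)\to S(H)$ uniformly on $\mathcal E$. Since $2\cdot13\cdot2^{2/3}<42$, the theorem follows. $\square$

### 4.4 Proof of Theorem 3.3

We first build a convex function that reveals a hidden vector only inside an ellipsoid. We then add one copy for each block of coordinates.

#### 4.4.1 A Single-Block Hard Instance

Let $\kappa$ be the convolution of $\max\{t,0\}$ with a fixed smooth even probability density supported on $[-1,1]$. Then $\kappa$ is smooth, convex and nonnegative, with $0\le\kappa'\le1$, and $\kappa(t)=\max\{t,0\}$ for $|t|\ge1$.

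Let $A$ be positive definite and write $q(x)=x^\top Ax$. Call a vector $v$ *admissible* for $A$ if $(v^\top x)^2\le q(x)$ for all $x$. For such $v$, define
$$\Phi_{A,v}(x)=v^\top x+\kappa\big(100(q(x)-1)-v^\top x\big).$$
This is the maximum of $v^\top x$ and $100(q(x)-1)$, with the corner rounded.

**Lemma 4.3.** *There is a universal $C_0>0$ such that the following hold for all admissible $v,v'$, all $x$, and all unit vectors $e$.*

*(a) $\Phi_{A,v}$ is smooth and convex, and $\Phi_{A,v}(x)\ge v^\top x$, with equality when $q(x)\le0.97$.*

*(b) $|\Phi_{A,v}(x)-\Phi_{A,v'}(x)|\le|(v-v')^\top x|\cdot\mathbf 1\{q(x)<1.03\}$.*

*(c) $\|\partial_e\nabla^2\Phi_{A,v}(x)\|_{\rm F}\le C_0\|A\|^{1/2}\|A\|_{\rm F}\cdot\mathbf 1\{0.97<q(x)<1.03\}$.*

*Proof.* Put $P(x)=100(q(x)-1)-v^\top x$. Since $|v^\top x|\le\sqrt{q}$, we have $P\le-2$ where $q\le0.97$, and $P\ge99q-100>1$ where $q\ge1.03$.

Part (a) follows because $P$ is convex and $\kappa$ is convex, nondecreasing and nonnegative. For (b), the map $t\mapsto t+\kappa(a-t)$ is $1$-Lipschitz for every $a$, and $\Phi_{A,v}=100(q-1)$ does not depend on $v$ where $q\ge1.03$.

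For (c), the chain rule and $\nabla^2P=200A$ give
$$\partial_e\nabla^2\Phi_{A,v}=\kappa'''(P)\,(\partial_eP)\,\nabla P\nabla P^\top+200\,\kappa''(P)\big[(\partial_eP)A+Ae\nabla P^\top+\nabla Pe^\top A\big].$$
This vanishes outside the shell $0.97<q<1.03$. On the shell, $\|Ax\|^2\le1.03\|A\|$, and admissibility gives $\|v\|^2\le\|A\|$. Hence $\|\nabla P\|=\|200Ax-v\|\le204\|A\|^{1/2}$. The claim follows because $\kappa''$ and $\kappa'''$ are bounded and $\|A\|\le\|A\|_{\rm F}$. $\square$

#### 4.4.2 A Nested Hessian-Adapted Construction

Choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For $0\le j\le J$, define
$$r_j=2^{j/2}(\rho^2Tp_j)^{-1/6},\qquad A_j=r_j^{-2}\operatorname{diag}\big(\min\{1,2^j/i\}^{2/3}\big)_{i=1}^d,\qquad q_j(x)=x^\top A_jx.$$
We need two properties of these matrices. First, since $\int_{2^j}^\infty(2^j/t)^{4/3}dt=3\cdot2^j$,
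$$\|A_j\|=r_j^{-2},\qquad\|A_j\|_{\rm F}\le2\cdot2^{j/2}r_j^{-2}. \tag{9}$$
Second, $r_j^2$ equals $2^{4j/5}\lambda_{2^j}^{1/5}$ times a factor independent of $j$. Thus $r_{j+1}^2\ge2^{4/5}r_j^2$ for every spectrum, and
$$A_{j+1}\preceq2^{2/3-4/5}A_j\preceq0.92A_j. \tag{10}$$
Because $0.92\cdot1.03<0.97$, the shells $\{0.97<q_j<1.03\}$ are pairwise disjoint.

Partition $\{1,\dots,2^J\}$ into the blocks $I_j=\{i:2^{j-1}<i\le2^j\}$, so that $2^{j-1}\le|I_j|\le2^j$. For $s\in\{\pm1\}^{2^J}$, the vector
$$v_j(s)=2^{-j/2}r_j^{-1}\sum_{i\in I_j}s_ie_i$$
is admissible for $A_j$ by Cauchy–Schwarz. With $\varepsilon=\min\{1/(2C_0),1/8\}$, the hard instances are
$$f_s(x)=\tfrac12x^\top Hx+\varepsilon\rho\sum_{j=0}^J2^{-j/2}r_j^3\,\Phi_{A_j,v_j(s)}(x). \tag{11}$$

For $i\in I_j$, put $b_i=\varepsilon\rho2^{-j}r_j^2=\varepsilon\rho^{1/3}(Tp_j)^{-1/3}$ and $\pi_i=2^{-j}p_j$. Then $\frac12\le\sum_i\pi_i\le1$. Direct substitution, with (1) and $\lambda_i\le\lambda_{2^j}$, gives
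$$T\pi_ib_i^2=\varepsilon^2(A_j)_{ii},\qquad\frac{b_i^2}{\lambda_i}\ge\varepsilon^2\rho^{2/3}S(H)^{5/3}T^{-2/3}\,\pi_i. \tag{12}$$

**Membership in $\mathcal F_H$.** Each point lies in at most one shell, so Lemma 4.3(c) and (9) give $\|\partial_e\nabla^2f_s\|_{\rm F}\le2C_0\varepsilon\rho\le\rho$. Integrating along segments proves Assumption 2.1. Lemma 4.3(a) gives $\nabla^2f_s\succeq H\succeq MI$, and also
$$f_s(x)\ge\tfrac12x^\top Hx+\sum_is_ib_ix_i,\qquad\text{with equality when }q_0(x)\le0.97.$$

The quadratic on the right is minimized at $x^s=-\sum_i(s_ib_i/\lambda_i)e_i$. We have $\|x^s\|=O(T^{-1/3})$, whereas $r_0$ is a positive constant times $T^{-1/6}$. For large $T$, therefore, $\|x^s\|\le R$ and $q_0(x^s)<0.97$. So $f_s$ equals this quadratic near $x^s$, is minimized at $x^s$, and has Hessian exactly $H$ there. Thus $f_s\in\mathcal F_H$, and for all $x$,
$$f_s(x)-f_s(x^s)\ge\tfrac12\|x-x^s\|_H^2\ge\tfrac12\sum_i\frac{b_i^2}{\lambda_i}\,\mathbf 1\{s_ix_i\ge0\}. \tag{13}$$

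**Information in one query.** Let $s^i$ be $s$ with its $i$-th sign flipped. Fix $x$, and let $k$ be the least index with $q_k(x)<1.03$. By Lemma 4.3(b), (12), and $A_j\preceq A_k$ for $j\ge k$,
$$T\sum_i\pi_i\big(f_s(x)-f_{s^i}(x)\big)^2\le4\varepsilon^2\sum_{j\ge k}\sum_{i\in I_j}(A_j)_{ii}\,x_i^2\le4\varepsilon^2q_k(x)\le5\varepsilon^2. \tag{14}$$
If there is no such $k$, the left side is zero.

**Reduction to testing.** We finish with Assouad's argument (see Tsybakov [2009]). Fix an algorithm, and let $\mathbb P_s$ be the law of its queries and responses under $f_s$. For standard Gaussian noise, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})=\tfrac12\sum_{t=1}^T\mathbb E_s\big(f_s(x_t)-f_{s^i}(x_t)\big)^2.$$
Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, Cauchy–Schwarz and (14) now yield
$$\sum_i\pi_i\,\mathrm{TV}(\mathbb P_s,\mathbb P_{s^i})\le\sqrt{5\varepsilon^2/4}\le\tfrac14.$$
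For each $s$ and $i$,
$$\mathbb P_s(s_ix_{T,i}\ge0)+\mathbb P_{s^i}(-s_ix_{T,i}\ge0)\ge1-\mathrm{TV}(\mathbb P_s,\mathbb P_{s^i}).$$
Multiply by $\pi_i$, sum over $i$, and average over $s$. The two terms on the left have the same average, so some $s$ satisfies
$$\sum_i\pi_i\,\mathbb P_s(s_ix_{T,i}\ge0)\ge\tfrac12\big(\tfrac12-\tfrac14\big)=\tfrac18.$$
By (13) and (12), the expected regret on this $f_s$ is at least $\frac{\varepsilon^2}{16}\rho^{2/3}S(H)^{5/3}T^{-2/3}$. $\square$

## 5 Conclusion and Future Work

We have reproved the matching Hessian-dependent bounds of Hong et al. [2026] for every $H\succeq MI$. Grouping by rank separates the scales of the problem, and convex perturbations on disjoint shells let each scale be checked separately. We have not revisited their comparison with baseline estimators, on which the main theorem does not depend. The budget at which our regret bounds take effect depends on $H$, and finding the optimal regret below that budget is a natural next question.

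## A Proof of Inequality (2)

Let $\alpha=3/5$ and $N_k=d_0+\dots+d_k$. Let $\Sigma$ be the sum of $(2^j/(\mu2^k))^\alpha$ over all pairs $j,k\ge0$ with $2^j\le N_k$. This condition says exactly that $j\le J$ and $\lambda_{2^j}<\mu2^{k+1}$. We use two facts: $t\mapsto t^\alpha$ is subadditive, and a geometric series with ratio $2^{-\alpha}$ is at most three times its largest term.

For fixed $j$, the least allowed $k$ satisfies $\lambda_{2^j}/2<\mu2^k\le\lambda_{2^j}$. Summing over $k$ first gives
$$S(H)\le\Sigma\le3\cdot2^\alpha S(H)\le5S(H).$$
For fixed $k$, the powers of two up to $N_k$ sum to at least $N_k\ge d_k$. Hence
$$d_k^\alpha\le\sum_{j:\,2^j\le N_k}2^{j\alpha}\le3N_k^\alpha\le3\sum_{l\le k}d_l^\alpha.$$
Multiplying by $(\mu2^k)^{-\alpha}$ and summing over $k$ gives $D_\mu(H)\le\Sigma\le9D_\mu(H)$. The two estimates of $\Sigma$ prove (2). $\square$

## B Achievability with the Original Spectrally Grouped Estimator

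This appendix is not needed for Theorems 3.1–3.3. It shows that SGE can replace Algorithm 2 in Step 3 of Algorithm 1.

Let $\mu$ be the least eigenvalue of $\hat H$. SGE groups the eigenvalues of $\hat H$ by the intervals $[\mu2^k,\mu2^{k+1})$. A nonempty group of dimension $m$ receives the weight $p=(m/(\mu2^k))^{3/5}/D_\mu(\hat H)$. Its estimate is the average of $N=\lceil(n-2d)p/2\rceil$ terms $\frac m{2r}(y^+-y^-)u$. Here $u$ is a fresh uniform unit vector in the group's subspace, $y^\pm$ are the responses at $z\pm ru$, and $r=\sqrt m(\rho^2N)^{-1/6}$.

Condition on Steps 1 and 2, and work on $\mathcal E$ with $T$ large. The nonzero weights are bounded below in terms of $d$ and $H$. Since $N\ge np/4$, we have $1/N=O(1/T)$.

Let $\psi$ be the restriction of $f(z+\cdot)$ to the group's subspace. By the divergence theorem, as in Flaxman et al. [2005], each term has mean $\mathbb E\nabla\psi(r\bar u)$ given the earlier terms, with $\bar u$ uniform in the unit ball. Applying (3) on each concentric sphere bounds the bias by $\rho r^2/(2\sqrt m)$. Also $\psi(ru)-\psi(-ru)=O(r)$, so each term has second moment at most $m^2/(2r^2)+O(1)$. The group's mean squared error is therefore at most
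$$\frac{\rho^2r^4}{4m}+\frac{m^2}{2Nr^2}+O(1/T)=\tfrac34m\rho^{2/3}N^{-2/3}+O(1/T).$$
Dividing by $\mu2^k$ and summing over the at most $d$ nonempty groups gives
$$\mathbb E\|\hat g-\nabla f(z)\|^2_{\hat H^{-1}}\le2\rho^{2/3}D_\mu(\hat H)^{5/3}n^{-2/3}+O(1/T).$$
By (2), $D_\mu(\hat H)\le5S(\hat H)$. Substituting into (8) proves Theorem 3.1 for SGE, with a larger universal constant. $\square$
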